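# How Much Noise Can Robust Community Detection Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sparse two-community stochastic block model with average degree $k$ and noise $\varepsilon$, recovery is possible exactly when $k(1-2\varepsilon)^2>1$. Moitra, Perry and Wein showed that an adversary who makes only "helpful" changes moves this threshold, and asked for the optimal such adversary.

We find the semirandom threshold, with its leading constant, as $k$ decreases to $1$. The random model tolerates noise about $(k-1)/4$. The semirandom model tolerates only $(\frac83\beta+o(1))(k-1)^3$, where $\beta$ is the minimum bisection constant of the random cubic graph. Helpful changes therefore alter the critical exponent, and they reduce the tolerable noise by an unbounded factor. A semidefinite program reaches the new threshold up to a constant factor.

## 1 Introduction

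### 1.1 Background

The stochastic block model [HLL83] is the standard setting in which to ask when communities can be found. In its sparse symmetric form $G(n,a/n,b/n)$, each of $n$ vertices receives an independent uniform spin $\sigma_v\in\{\pm1\}$. Pairs are then joined independently, with probability $a/n$ if their spins agree and $b/n$ otherwise. Here $a>b$ are constants. We write
$$k=\frac{a+b}2,\qquad \varepsilon=\frac b{a+b}$$
for the average degree and the noise. The goal is to find a partition correlated with $\sigma$.

Decelle et al. [DKMZ11] predicted that this is possible exactly above the Kesten–Stigum bound, that is, when $k(1-2\varepsilon)^2>1$. Mossel, Neeman and Sly [MNS15, MNS18] and Massoulié [Mas14] confirmed the prediction. So for $k>1$ the random model tolerates noise up to
$$\varepsilon_{\rm KS}(k)=\tfrac12\big(1-k^{-1/2}\big),$$
which is asymptotic to $(k-1)/4$ as $k\downarrow1$.

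### 1.2 Semirandom Models

The following model tests how much such a threshold depends on the exact distribution of the graph.

**Semirandom block model [FK01].**

- Draw a precursor graph $G_{\rm pre}$, with spins $\sigma$, from $G(n,a/n,b/n)$.
- A monotone adversary, who knows both, adds any edges inside the communities and deletes any edges between them.
- The algorithm sees the resulting graph $G$.

The closest earlier result is the main theorem of Moitra, Perry and Wein.

**Theorem 1.1 ([MPW16]).** *For every $k>1$ there are a noise level $\varepsilon<\varepsilon_{\rm KS}(k)$ and a monotone adversary for which recovery is impossible.*

Their adversary cuts certain degree-two vertices whose two edges both cross the partition. Near $k=1$ it acts on an $O(\varepsilon^2)$ fraction of the vertices, and the theorem leaves open whether the two thresholds agree to first order.

On the positive side, algorithms that withstand unlimited monotone changes are known when $k(1-2\varepsilon)^2$ exceeds a large constant [MPW16, MMV16, LM22]. A separate line of work handles a small budget of arbitrary corruptions down to the Kesten–Stigum bound [DdNS21, MRW24]; see also [HHM+26]. None of these results locates the semirandom threshold near $k=1$, even up to a constant factor in $\varepsilon$.

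### 1.3 Our Results

The *bisection width* of a graph is the least number of edges cut by a partition into two equal parts. For even $R$, let $\beta_R R$ be the expected bisection width of a random cubic graph on $R$ vertices. Put
$$\beta=\liminf_R\beta_R,\qquad \bar\beta=\limsup_R\beta_R .$$
We will not need these to be equal. Lichev and Mitsche [LM23] proved that $0.103295\le\beta\le\bar\beta\le0.139822$.

The *overlap* of an estimate $\hat\sigma\in\{\pm1\}^n$ is $|\langle\hat\sigma,\sigma\rangle|/n$. *Weak recovery* means keeping the expected overlap bounded away from zero. Let $\varepsilon_*(k)$ be the supremum of the noise levels at which weak recovery is possible against all monotone adversaries.

**Theorem 1.2 (main).** *There are absolute constants $C$ and $k_0>1$ such that the following hold for $1<k<k_0$.*

1. *If $\varepsilon\ge\big(\frac83\bar\beta+C\sqrt{k-1}\big)(k-1)^3$, there is a monotone adversary against which the expected overlap of every algorithm tends to $0$. With $\beta$ in place of $\bar\beta$, the same holds along a subsequence of $n$.*
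2. *If $\varepsilon\le\big(\frac83\beta-C(k-1)\big)(k-1)^3$, weak recovery is possible against all monotone adversaries.*

*Consequently*
$$\varepsilon_*(k)=\Big(\tfrac83\beta+O\big(\sqrt{k-1}\big)\Big)(k-1)^3 .$$

The constant $\frac83\beta$ lies between $0.275$ and $0.373$. Theorem 1.1 gives $\varepsilon_{\rm KS}/\varepsilon_*>1$, while Theorem 1.2 shows that this ratio diverges like $(k-1)^{-2}$. In the original parameters, as $a\downarrow2$, the critical value of $b$ drops from about $(a-2)/3$ to about $\frac23\beta(a-2)^3$.

The two parts of the theorem match, so our adversary is asymptotically optimal. This answers the question of [MPW16] in this regime. We make no new claim for large $k$.

The exponent $3$ does not change if we ask for an efficient algorithm, or for the stronger success guarantee used in [MPW16].

**Theorem 1.3.** *With $C$ and $k_0$ as above and $1<k<k_0$, the following hold against all monotone adversaries.*

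1. *If $\varepsilon\le\big(\frac23(3-2\sqrt2)-C(k-1)\big)(k-1)^3$, weak recovery is possible in polynomial time.*
2. *If $\varepsilon\le\big(\frac43\beta-C(k-1)\big)(k-1)^3$, some algorithm achieves a fixed positive overlap with probability $1-o(1)$.*

## 2 Models and Adversaries

### 2.1 Preliminaries

An event holds *a.a.s.* if its probability tends to $1$. Algorithms may be randomized and may depend on $a$ and $b$.

**Definition 2.1.** An algorithm achieves *weak recovery* if there is $\eta>0$ such that, against every monotone adversary, its expected overlap is at least $\eta-o(1)$. It achieves *partial recovery* if, instead, its overlap is a.a.s. at least $\eta$.

Partial recovery is the notion used in [MPW16]. It implies weak recovery, so our lower bound rules out both.

Call a graph *reachable* if it can be obtained from $G_{\rm pre}$ by monotone changes. If $a'\le a$ and $b'\ge b$, the two block models can be coupled, with the same spins, so that the $(a,b)$ graph is reachable from the $(a',b')$ graph. Thus lowering $a$ or raising $b$ only enlarges the adversary's options. We call this *monotonicity*. It applies in particular to raising $\varepsilon$ at fixed $k$.

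We write $a/2=1+\delta$ and always assume that $\delta>0$ is below a small absolute constant. The constants $C,C_0,C_1,C_2$, and those implicit in $O(\delta)$ and $O(\sqrt\delta)$, are absolute. In other asymptotic notation the graph size grows while all parameters stay fixed. For random quantities this notation is meant in probability.

Random graphs with given degrees are drawn from the configuration model, which pairs the half-edges uniformly at random.

### 2.2 Discussion

Each community contains a giant component. It is roughly a random cubic graph on $\frac23\delta^3n$ vertices whose edges have been stretched into paths of length about $1/\delta$. The adversary cannot delete these edges, so bisecting both giants costs about $\frac43\beta\delta^3n$ edges. The true partition cuts about $\varepsilon n/2$ edges. The threshold is the point at which these two numbers are equal.

Above this point there are decoy partitions that cut no more edges than the true one. The adversary must make them indistinguishable from it.

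**Cliques Erase Structure.** Take $M$ decoys and give each vertex an address in $\{\pm1\}^{M+1}$, listing its spin and its side in each decoy. Vertices with the same address lie in the same community, so the adversary may turn them into a clique. Only the edges between cliques then carry information. If these form a matching, their counts can be adjusted until the graph is symmetric in all $M+1$ coordinates. Hiding a planted solution among look-alikes is a familiar idea in semirandom planted clique [FK01, Ste17].

**The Problem of Overhead.** Suppose each decoy cuts a $p$ fraction of the edges between cliques. By symmetry it also cuts a $p$ fraction of the true cross edges. This inflates the required number of cross edges by a factor $1/(1-p)$. We make $p$ small by cutting each long path at a random position.

**The Problem of Correlation.** The decoys must be nearly minimum bisections and must also look independent of one another. Section 4 shows that random cubic graphs have such bisections.

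### 2.3 Our Adversary

For a graph $G$ with spins $\sigma$, define
$$\operatorname{cor}(G,\sigma)=\max_{w\in\{\pm1\}^n}\ \frac1{|\operatorname{Aut}G|}\sum_{g\in\operatorname{Aut}G}\frac{\langle w,g\sigma\rangle^2}{n^2}.$$

**Adversary.** Among the reachable graphs $G$ that minimize $\operatorname{cor}(G,\sigma)$, output one uniformly at random.

**Lemma 2.2.** *Against this adversary, the expected squared overlap of any algorithm is at most $\mathbb E\operatorname{cor}(G,\sigma)$.*

*Proof.* The law of $(G,\sigma)$ is invariant under renaming vertices. So the conditional law of $\sigma$ given $G$ is invariant under $\operatorname{Aut}G$. Condition on $G$ and $\hat\sigma$, and average over this group. ∎

We bound the minimum by exhibiting one very symmetric reachable graph.

**Definition 2.3.** A graph with spins $\sigma$ is an *$M$-cube graph* if it consists of isolated *leftover* vertices together with *blocks*, indexed by addresses $(z_0,\dots,z_M)\in\{\pm1\}^{M+1}$, such that:

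- the blocks are cliques of equal size, and the vertices of a block have spin $z_0$;
- the edges between different blocks, called *links*, form a matching;
- the number of links between two blocks depends only on the Hamming distance between their addresses.

**Lemma 2.4.** *An $M$-cube graph with $n_0$ leftover vertices has $\operatorname{cor}(G,\sigma)\le\frac1{M+1}+\frac{n_0}n$.*

*Proof.* Any permutation of the coordinates lifts to an automorphism that fixes the leftover vertices. To build it, map the links between each pair of blocks bijectively to the links between the image pair. Then map the remaining vertices of each block bijectively to those of its image.

Let $g_j$ lift the swap of coordinates $0$ and $j$, for $0\le j\le M$. On the blocks, $g_j\sigma$ is the $j$th coordinate of the address. The Gram matrix of these $M+1$ vectors is $(n-n_0)I+n_0J$, where $J$ is the all-ones matrix. Hence $\sum_j\langle w,g_j\sigma\rangle^2\le n(n+Mn_0)$ for all $w\in\{\pm1\}^n$. Apply this to $g^{-1}w$ and average over $g\in\operatorname{Aut}G$. ∎

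## 3 Coupling of the Giant Component and the Cubic Graph

Let $H$ be the graph of within-community edges of $G_{\rm pre}$. A.a.s. it has one *giant* component in each community. Its other components, which we call *small*, have size $O(\log n)$.

Put $c=1+\delta$, define $\mu<1$ by $\mu e^{-\mu}=ce^{-c}$, and let $D\sim\operatorname{Pois}(c-\mu)$. Taylor expansion gives $1-\mu=\delta(1+O(\delta))$ and
$$\kappa:=\tfrac13\,\mathbb E[D\,\mathbf 1_{D\ge3}]=\tfrac43\delta^3(1+O(\delta)).\tag{1}$$

**Theorem 3.1 (Ding, Lubetzky and Peres [DLP14]).** *Fix $c>1$. Any graph property that holds a.a.s. for the following model also holds a.a.s. for the largest component of $G(N,c/N)$.*

1. *Draw $\Lambda\sim\mathcal N(c-\mu,1/N)$, and then $N$ independent $\operatorname{Pois}(\Lambda)$ degrees, conditioned on those that are at least $3$ having an even sum. The* kernel *is a random multigraph with the degrees that are at least $3$.*
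2. *Replace the kernel edges by paths of independent lengths, where length $j\ge1$ has probability $\mu^{j-1}(1-\mu)$.*
3. *Attach an independent $\operatorname{Pois}(\mu)$ Galton–Watson tree to every vertex.*

A community has $N=n/2+O(\sqrt n)$ vertices and induces $G(N,a/n)$. Since $a/n-c/N=O(n^{-3/2})$, its likelihood ratio with respect to $G(N,c/N)$ has second moment $(1+O(n^{-2}))^{\binom N2}=O(1)$. So a.a.s. properties of the model hold for both giants of $H$, and we may work in the model whenever we study a single giant.

Let $d_v$ be the kernel degrees and let $m=\sum_vd_v$. By the law of large numbers, a.a.s.
$$m=\tfrac32\kappa n+o(n),\qquad \sum_vd_v^2\le4m,\qquad\sum_{v:\,d_v\ge4}d_v\le\delta m.\tag{2}$$
The last bound uses $\mathbb P(D\ge3)/\mathbb P(D\ge2)\le(c-\mu)/3<\delta$.

Set $R_n=2\lceil\kappa n/4\rceil$. This sequence takes every large even value, so $\beta_{R_n}$ has lower limit $\beta$ and upper limit $\bar\beta$.

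**Proposition 3.2.** *Given its degrees, the kernel can be coupled with a random cubic graph $Q$ on $R=2\lceil m/6\rceil$ vertices so that:*

- *every kernel half-edge is a half-edge of $Q$, and every kernel vertex of degree $3$ is a vertex of $Q$;*
- *all but at most two kernel edges are edges of $Q$.*

*Moreover $\beta_R=\beta_{R_n}+o(1)$, and the bisection width of $Q$ is $\beta_{R_n}\kappa n/2+o(n)$.*

*Proof.* A uniform pairing of $m$ points extends to a uniform pairing of $m+2$ points as follows. With probability $1/(m+1)$, pair the two new points. Otherwise break a uniform old pair and join its ends to the new points in random order. Do this at most twice to reach $3R$ half-edges. Keep the triples given by the degree-3 vertices, and group the other half-edges into triples by a rule fixed in advance.

The same extension couples random cubic graphs on $R$ and $R+2$ vertices so that they differ in boundedly many edges. Thus $(R+2)\beta_{R+2}-R\beta_R=O(1)$. Since $R/R_n\to1$, we get $\beta_R=\beta_{R_n}+o(1)$.

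Finally, switching two pairs changes the bisection width by at most $2$. By Azuma's inequality for pairings [Wor99, Theorem 2.19], the width is within $o(R)$ of its mean. ∎

## 4 Decorrelated Bisections of the Cubic Graph

In this section $\omega$ is a uniform pairing of the $3R$ half-edges of a cubic graph. For $\tau\in\{\pm1\}^R$ and a half-edge $h$, let $T_h\in\{\pm1\}^2$ record the sign of the vertex of $h$, followed by the sign of the vertex of its partner. Let $\nu_q$ be the law of two uniform signs that differ with probability $q$.

**Proposition 4.1.** *Let $R\to\infty$ along a sequence with $\beta_R\to\alpha$, and put $q=2\alpha/3$. One can assign to each $\omega$ a distribution $\pi_\omega$ on $\{\pm1\}^R$ so that*
$$\mathbb E_\omega\ \operatorname*{avg}_{h,h'}\ \Delta_{hh'}^2\to0,$$
*where $\Delta_{hh'}$ is the total variation distance between $\nu_q\otimes\nu_q$ and the law of $(T_h,T_{h'})$ under $\pi_\omega$.*

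This is a form of the "multiple valleys" phenomenon known from spin glasses [Cha09]. We will choose a distribution whose pair statistics depend stably on $\omega$, and show that stable statistics cannot tell typical half-edges apart. The proof uses the standard representation-theoretic description of low-degree functions [EFP11].

For an array $F=(F_{hh'})$ with entries in $\mathbb R^{16}$, write $\bar F$ for its average entry and $\|F\|^2=\operatorname{avg}_{h,h'}|F_{hh'}|^2$. The symmetric group $S_{3R}$ acts on half-edges, and hence on pairings. Let $W$ be the subgroup that maps vertices to vertices. An array-valued function $F(\omega)$ is *equivariant* if $F_{gh,gh'}(g\omega)=F_{hh'}(\omega)$ for all $g\in W$.

**Lemma 4.2.** *Fix $A$. Suppose that $F$ is equivariant, that $|F_{hh'}|\le2$, and that $\|F(\theta\omega)-F(\omega)\|^2\le A/R$ for every pairing $\omega$ and transposition $\theta$. Then $\mathbb E\|F-\bar F\|^2\to0$.*

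*Proof.* Fix an integer $r\ge1$.

*Step 1: truncation.* Decompose the space of functions of $\omega$ into isotypic components of $S_{3R}$, indexed by partitions $\lambda$ of $3R$. Let $\Pi$ be the orthogonal projection onto the components with $\lambda_1\ge3R-r$. By Frobenius's formula (see [DS81]), averaging over transpositions acts on component $\lambda$ as the scalar
$$\frac{\sum_i\lambda_i(\lambda_i-2i+1)}{3R(3R-1)}\le\frac{\lambda_1-1}{3R-1}.$$
On the components discarded by $\Pi$, this is at most $1-r/(3R)$. Applying $\Pi$ to every entry of $F$, we obtain
$$\mathbb E\|F-\Pi F\|^2\le\frac{3R}{2r}\,\mathbb E_{\omega,\theta}\|F(\theta\omega)-F(\omega)\|^2\le\frac{3A}{2r}.\tag{3}$$
Since $\Pi$ commutes with the group action, $\Pi F$ is equivariant.

*Step 2: reduction to counts.* By the branching rule, an irreducible representation with $\lambda_1\ge3R-r$ has a nonzero vector fixed by $S_{3R-r}$, and it is spanned by the translates of that vector. So the range of $\Pi$ is spanned by functions invariant under the pointwise stabilizer of some $r$ half-edges. Such a function depends only on the pairs of $\omega$ among those half-edges. It is therefore a linear combination of indicators $\mathbf 1[P\subseteq\omega]$, where $P$ is a partial pairing of at most $r$ half-edges.

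A *pattern* is a set of vertices with three half-edges each, together with a partial pairing and up to two marks, named $h$ and $h'$, placed on half-edges. An *embedding* in $(\omega,h,h')$ is an injection on half-edges that sends vertices to vertices, pairs to pairs of $\omega$, and marks to the half-edges they name.

Expand one entry $\Pi F_{h_0h_0'}$ in the indicators above, where $h_0$ and $h_0'$ are at distinct vertices. Average this expansion over the $g\in W$ that send $(h_0,h_0')$ to $(h,h')$. This writes $\Pi F_{hh'}(\omega)$ as a linear combination of embedding counts of patterns with at most $r+2$ vertices. The coefficients do not depend on $(h,h')$.

*Step 3: typical pairs have the same counts.* Call $(h,h')$ *generic* if the balls of radius $r+2$ around their vertices are disjoint and induce trees. All but an expected $o(1)$ fraction of pairs are generic. We claim that, for fixed $\omega$, each pattern with at most $r+2$ vertices has the same count at all generic pairs.

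First let the pattern be connected. With no marks the claim is trivial. With one mark, the count equals the count in the infinite cubic tree. With two marks, it is zero.

Next let the pattern be a disjoint union $P_1\sqcup P_2$. Its count is the product of the counts of $P_1$ and $P_2$, minus the counts of the patterns obtained by gluing some vertices of $P_1$ to vertices of $P_2$. All of these patterns have fewer vertices, so the claim follows by induction.

Thus $\Pi F_{hh'}(\omega)$ takes a single value on generic pairs. Let $f(\omega)$ be the nearest point to that value in the ball of radius $2$. The mean is the best constant approximation to an array, so (3) gives
$$\mathbb E\|F-\bar F\|^2\le\mathbb E\|F-f\|^2\le\frac{3A}{2r}+o(1).$$
Now let $r\to\infty$. ∎

*Proof of Proposition 4.1.* For a distribution $\pi$ on $\{\pm1\}^R$, let $\Phi^{\pi,\omega}_{hh'}\in\mathbb R^{16}$ be the law of $(T_h,T_{h'})$ minus $\nu_q\otimes\nu_q$. Each entry has squared norm at most $2$. Fix $K\ge1$ and put
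$$\Psi(\Phi)=\|\Phi\|^2+K|\bar\Phi|^2 .$$
As $\pi$ varies, the arrays $\Phi^{\pi,\omega}$ form a compact convex set. Let $F(\omega)$ be the minimizer of $\Psi$ on this set. It is unique, and hence equivariant. Strong convexity gives
$$\Psi(\Phi^{\pi,\omega})\ge\Psi(F(\omega))+\|\Phi^{\pi,\omega}-F(\omega)\|^2\quad\text{for all }\pi.\tag{4}$$

Let $\omega'=\theta\omega$ for a transposition $\theta$. At most four half-edges change partner. So for any $\pi$, the arrays $\Phi^{\pi,\omega}$ and $\Phi^{\pi,\omega'}$ differ in an $O(1/R)$ fraction of their entries. Their squared distance and the difference of their $\Psi$-values are therefore both $O(K/R)$. If $\pi$ and $\pi'$ are optimal for $\omega$ and $\omega'$, then
$$\Psi(\Phi^{\pi',\omega})\le\Psi(F(\omega'))+O(K/R)\le\Psi(\Phi^{\pi,\omega'})+O(K/R)\le\Psi(F(\omega))+O(K/R).$$
By (4) and the triangle inequality, $\|F(\omega')-F(\omega)\|^2=O(K/R)$. So Lemma 4.2 applies.

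Now let $\pi$ be the point mass on a minimum bisection, and let $q'$ be the fraction of edges it cuts. The empirical law of $T_h$ is exactly $\nu_{q'}$, and $q'\to q$ in probability by concentration of the bisection width. Hence $\bar\Phi^{\pi,\omega}\to0$ in probability, which gives $K\,\mathbb E|\bar F|^2\le\mathbb E\Psi(F)\le2+o(1)$. Therefore
$$\mathbb E\|F\|^2=\mathbb E|\bar F|^2+\mathbb E\|F-\bar F\|^2\le2/K+o(1).$$
Since $K$ is arbitrary, $\mathbb E\min_\pi\|\Phi^{\pi,\omega}\|^2\to0$. Take $\pi_\omega$ to be a minimizer and use $\Delta_{hh'}\le2|\Phi^{\pi_\omega,\omega}_{hh'}|$. ∎

## 5 Random vs. Semirandom Separation in the Block Model

Until Section 5.3, let $n\to\infty$ along a sequence with $\beta_{R_n}\to\alpha$, and fix an integer $M\ge1$. Set
$$\ell=\lceil\delta^{-1/2}\rceil,\qquad q=\tfrac23\alpha,\qquad p_1=\frac q\ell,\qquad p_2=\frac1{2\ell},\qquad \gamma_1=\tfrac34\ell\kappa,\qquad \gamma_2=C_1\sqrt\delta\,\ell\kappa,$$
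where $C_1$ is a large absolute constant. For $1\le d\le M+1$, define
$$t(d)=2^{1-M}\sum_{i=1}^2\gamma_i\,p_i^d(1-p_i)^{M-d}.$$
Our cube graph will have about $t(d)n$ links between any two blocks at distance $d$.

### 5.1 Labeling a Giant

**Proposition 5.1.** *Each giant $\mathcal C$ has a labeling $x:\mathcal C\to\{\pm1\}^M$ such that:*

1. *the edges whose endpoints have different labels form a matching;*
2. *each label is used $2^{-M}|\mathcal C|+o(n)$ times;*
3. *any two labels at distance $d\ge1$ are joined by at most $t(d)n+o(n)$ edges.*

*Proof.* We work in the model of Theorem 3.1, coupled with $Q$, and condition on degrees satisfying (2).

*Step 1: clusters.* Call a kernel edge *short* if its path has length at most $2\ell$. This happens independently with probability $s=1-\mu^{2\ell}=O(\sqrt\delta)$. On every other path, call the edges in positions $2,4,\dots,2\ell$ *gates*. The gates form a matching.

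A kernel vertex is *special* if it has degree at least $4$ or meets a short edge. A *cluster* is a component of the graph formed by the special vertices and the short edges. For a kernel edge $e$, put
$$q_e=\begin{cases}q&\text{if neither end is special,}\\0&\text{if both ends lie in one cluster,}\\1/2&\text{otherwise.}\end{cases}$$
By (2), edges of the first kind carry at most $\ell m/2=\gamma_1n+o(n)$ gates. There are at most $(\delta+3s+o(1))m$ edges of the last kind, so a.a.s. they carry at most $\gamma_2n$ gates.

We next bound the number of ordered pairs of kernel edges that meet a common cluster. It is at most the sum of $d_{v_0}d_{v_j}$ over all self-avoiding paths $v_0,\dots,v_j$ of short edges, with $j\ge0$. Paths of length $j$ contribute, in expectation, at most
$$\frac{s^j\big(\sum_vd_v^2\big)^{j+1}}{(m-1)(m-3)\cdots(m-2j+1)}\le4m(12s)^j .$$
Here we used that the factors in the denominator have geometric mean at least $((m-1)!!)^{2/m}\ge m/3$. Since $12s\le1/2$, there are $O(n)$ such pairs.

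*Step 2: a random cut.* Sample signs on $\mathcal C$ as follows.

- Draw signs on $Q$ from the distribution in Proposition 4.1. Each non-special kernel vertex keeps its sign.
- Give each cluster a single fresh uniform sign.
- If the ends of a path agree, give their sign to the whole path. Otherwise the path is not short, and we change sign at a uniformly chosen gate.
- Give each attached tree the sign of its root.

Let $x$ consist of $M$ independent samples. Only gates can join different labels, so property 1 holds.

*Step 3: counting.* Orient each kernel edge $e$ by choosing one of its half-edges, $h(e)$. If $e$ is an edge of $Q$, the signs on its path and trees are a randomized function of $T_{h(e)}$. The *ideal law* of $e$ is the law obtained by feeding this function an input with law $\nu_q$. (The same recipe defines the ideal law for the at most two other edges, and the two ends of a loop are treated separately.) Under the ideal law the ends of $e$ have law $\nu_{q_e}$, every vertex has a uniform sign, and the ends of every gate have law $\nu_{q_e/\ell}$.

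Call $(e,e')$ *exceptional* if $e=e'$, if they meet a common cluster, or if one of them is not an edge of $Q$. Put $\Delta_{ee'}=1$ for exceptional pairs and $\Delta_{ee'}=\Delta_{h(e)h(e')}$ otherwise. For a non-exceptional pair, the two randomized functions use independent randomness. So for every pair, the joint law of the labels along $e$ and $e'$ is within $M\Delta_{ee'}$, in total variation, of the product of the two $M$-fold ideal laws. Step 1 and Propositions 3.2 and 4.1 give
$$\sum_{e,e'}\Delta_{ee'}^2=o(n^2).$$

Let $w_e$ count the vertices on the path of $e$, including its ends and all attached trees. These variables have bounded second moments, so $\sum_ew_e^2=O(n)$. Assign each kernel vertex, with its tree, to one incident edge. Each count in properties 2 and 3 is then a sum $Z=\sum_eZ_e$, where $Z_e\in[0,w_e]$ depends only on the labels along $e$. Let $\zeta_e$ be the ideal mean of $Z_e$. Taking the expectation over $x$ alone and using Cauchy–Schwarz,
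$$\mathbb E_x\Big(Z-\sum_e\zeta_e\Big)^2\le2M\sum_{e,e'}w_ew_{e'}\Delta_{ee'}\le2M\Big(\sum_ew_e^2\Big)\Big(\sum_{e,e'}\Delta_{ee'}^2\Big)^{1/2}=o(n^2).$$

For property 2, the ideal mean is $2^{-M}|\mathcal C|$. For property 3, a gate with ideal law $\nu_p$ joins two given labels at distance $d$ with probability $2^{1-M}p^d(1-p)^{M-d}$. So the ideal mean is at most $t(d)n+o(n)$. There are boundedly many counts, and hence some outcome $x$ satisfies all the estimates. ∎

### 5.2 Building the Cube

The adversary cannot create cross edges, so the links between the two communities must come from $G_{\rm pre}$. Call a cross edge a *bridge* if it joins two small components of $H$, neither of which meets any other cross edge. The two sides of a bridge can be given any labels we like.

**Lemma 5.2.** *If $0<b\le\delta^2$, there are a.a.s. at least $(1-O(\delta))\,bn/4$ bridges.*

*Proof.* Condition on $\sigma$ and $H$, and let $Y_u$ be the size of the component of $u$ in $H$. A pair $u,v$ with opposite spins is a bridge with probability at least
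$$\frac bn\,(1-bY_u)_+(1-bY_v)_+ .$$
The weight $(1-bY_u)_+$ depends on a bounded neighborhood of $u$. By local convergence, its average over either community tends in probability to $\mathbb E(1-bY)_+$, where $Y$ is the size of a $\operatorname{Pois}(c)$ Galton–Watson tree. This tree is finite with probability $\mu/c$, and its mean size given finiteness is $1/(1-\mu)$. So the limit is at least
$$\frac\mu c\Big(1-\frac b{1-\mu}\Big)=1-O(\delta).$$
This bounds the conditional mean. Toggling one cross edge changes the number of bridges by at most $2$, so the conditional variance is $O(n)$ by the Efron–Stein inequality. ∎

**Proposition 5.3.** *Let $b=(4\alpha+C_2\sqrt\delta)\kappa$, where $C_2$ is a large absolute constant. Then a.a.s. some $M$-cube graph with $o(n)$ leftover vertices is reachable.*

*Proof.* We first check that there are enough bridges and enough isolated vertices. The sum of $t$ over all pairs of blocks with opposite spins is
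$$2^M\sum_{j=0}^M\binom Mj\,t(j+1)=\sum_{i=1}^2\frac{2\gamma_ip_i}{1-p_i}=\big(\alpha+O(\sqrt\delta)\big)\kappa.\tag{5}$$
This does not depend on $M$. For large $C_2$ it is strictly below the density of bridges guaranteed by Lemma 5.2. The sum of $t$ over the pairs containing a given block is
$$\sum_{d=1}^{M+1}\binom{M+1}d\,t(d)\le2^{1-M}\sum_{i=1}^2\frac{\gamma_i}{1-p_i}<\tfrac14\cdot2^{-M-1},\tag{6}$$
because $\delta$ is small. Choose $\xi>0$ so that both strict inequalities survive when each $t(d)$ is replaced by $t(d)+2\xi$. Set $L(d)=\lceil(t(d)+\xi)n\rceil$.

Label the vertices as follows, making all random choices independently.

- Label the two giants using Proposition 5.1.
- For each bridge, choose an ordered pair of labels $(z,z')$ with probability proportional to $t(j+1)+2\xi$, where $j$ is their distance. Give $z$ to the bridge's component of spin $+1$ and $z'$ to its component of spin $-1$. Both marginals are uniform.
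- Give every other small component a uniform label.

Put each vertex $v$ in the block with address $(\sigma_v,x_v)$. Small components have size $O(\log n)$, and a fraction $e^{-k}+o(1)>1/3$ of each community is isolated in $G_{\rm pre}$. So Proposition 5.1 and Chebyshev's inequality show that a.a.s.:

- each block has $2^{-M-1}n+o(n)$ vertices, at least $\frac13\cdot2^{-M-1}n$ of which are isolated in $G_{\rm pre}$;
- two blocks with the same spin, at distance $d$, are joined by at most $L(d)$ edges;
- two blocks with opposite spins, at distance $d$, are joined by at least $L(d)$ bridges.

Now proceed in four steps.

1. Keep exactly $L(d)$ bridges between each pair of opposite-spin blocks at distance $d$. Delete all other cross edges.
2. Between each pair of same-spin blocks at distance $d$, add disjoint edges on unused isolated vertices until there are exactly $L(d)$ edges. By (6), every block still has linearly many unused isolated vertices.
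3. Equalize the block sizes by declaring $o(n)$ unused isolated vertices to be leftover.
4. Complete each block to a clique.

Every edge we add lies inside a community and every edge we delete crosses between them, so the result is reachable. The links inside the giants form a matching. The bridges are disjoint from one another and avoid the giants. The links added in step 2 use fresh isolated vertices. So all the links together form a matching, and the result is an $M$-cube graph. ∎

### 5.3 Proof of the Lower Bound

*Proof of Theorem 1.2(1).* Let $\alpha_0\in\{\beta,\bar\beta\}$, and first take $\varepsilon=(\frac83\alpha_0+C\sqrt{k-1})(k-1)^3$. Choose $C$ large and then $k_0$ close to $1$. Then $\delta=k(1-\varepsilon)-1$ lies in $(0,k-1)$, and (1) gives
$$b=2k\varepsilon\ge(4\alpha_0+C_2\sqrt\delta)\kappa .$$

Consider any sequence of $n$ along which $\beta_{R_n}\to\alpha\le\alpha_0$. Proposition 5.3, monotonicity and Lemma 2.4 show that, along this sequence, our adversary achieves
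$$\mathbb E\operatorname{cor}(G,\sigma)\le\frac1{M+1}+o(1).$$
The adversary does not depend on $M$, so $\mathbb E\operatorname{cor}(G,\sigma)\to0$ along the sequence.

If $\alpha_0=\beta$, such a sequence exists. If $\alpha_0=\bar\beta$, every sequence has such a subsequence, so the convergence holds along all $n$. By monotonicity, it also holds for every larger $\varepsilon$. Lemma 2.2 completes the proof. ∎

## 6 Robust Algorithms

Our algorithms use only two facts about $G$. It contains both giants, and a.a.s. the true partition cuts at most
$$B=(1+\delta)\,bn/4$$
of its edges. No monotone change affects either fact.

Call a matrix $X$ *admissible* if $X\succeq0$, its diagonal entries equal $1$, and the numbers $(1-X_{uv})/2$ satisfy all triangle inequalities, as in [ARV09]. Let $\operatorname{cut}_G(X)$ be the sum of these nonnegative numbers over the edges of $G$. For a sign vector $\tau$, the matrix $\tau\tau^\top$ is admissible, and $\operatorname{cut}_G(\tau):=\operatorname{cut}_G(\tau\tau^\top)$ is the usual cut size. Put $\beta_{\rm sp}=(3-2\sqrt2)/4$.

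**Lemma 6.1.** *There is an absolute constant $C_0>0$ such that a.a.s. each giant $\mathcal C$ contains a set $S$ for which*
$$\operatorname{cut}_{\mathcal C}(\tau)+\tfrac32\Big|\sum_{v\in S}\tau_v\Big|\ge(\beta-C_0\delta)\frac{\kappa n}2\quad\text{for all sign vectors }\tau,\tag{7}$$
$$\operatorname{cut}_{\mathcal C}(X)+\|X\|_F\ge(\beta_{\rm sp}-C_0\delta)\frac{\kappa n}2\quad\text{for all admissible }X.\tag{8}$$

*Proof.* Work in the model, and let $S$ be the set of kernel vertices of degree $3$. By (2) and Proposition 3.2, $S$ contains all but $O(\delta)R$ vertices of $Q$. Likewise, all but $O(\delta)R$ edges of $Q$ are kernel edges with both ends in $S$. These edges correspond to edge-disjoint paths in $\mathcal C$.

Extend $\tau|_S$ to $Q$ arbitrarily. The resulting cut has at most $\operatorname{cut}_{\mathcal C}(\tau)+O(\delta)R$ edges. It becomes a bisection after at most $\frac12|\sum_S\tau_v|+O(\delta)R$ sign changes, each of which costs at most three edges. Proposition 3.2 now gives (7).

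For (8), let $X'$ be the restriction of $X$ to $S$, extended by zeros to $Q$. Let $\mathcal L$ be the Laplacian of $Q$. The triangle inequalities along the paths give
$$\tfrac14\langle\mathcal L,X'\rangle\le\operatorname{cut}_{\mathcal C}(X)+O(\delta)R .$$
By Friedman's theorem [Fri08, Bor20], the second adjacency eigenvalue of $Q$ is a.a.s. at most $2\sqrt2+o(1)$. Hence $\frac14\mathcal L\succeq(\beta_{\rm sp}-o(1))(I-J/R)$. Since $\langle I,X'\rangle=|S|$ and $\langle J/R,X'\rangle\le\|X\|_F$, we obtain (8). ∎

*Proof of Theorems 1.2(2) and 1.3(2).* Take $r=2$ for the first statement and $r=1$ for the second. Under either hypothesis, $k-1=\delta(1+O(\delta))$. So for large $C$, equation (1) gives
$$B\le r(\beta-2C_0\delta)\kappa n/2 .$$

Put $\eta=C_0\delta\kappa/3$. The algorithm searches exhaustively for disjoint sets $S_1,\dots,S_r$ such that every sign vector $\tau$ with $\operatorname{cut}_G(\tau)\le B$ satisfies
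$$\max_i\Big|\sum_{v\in S_i}\tau_v\Big|\ge\eta n.\tag{9}$$
Such sets exist a.a.s. Indeed, take the sets of Lemma 6.1 in $r$ of the giants. Any such $\tau$ cuts at most $B/r$ edges in one of these giants, and then (7) gives (9). Whichever sets the algorithm finds, a.a.s. (9) holds for $\tau=\sigma$.

If $r=1$, output $+1$ on $S_1$ and independent fair signs elsewhere. The overlap is a.a.s. at least $\eta/2$.

If $r=2$, draw $y_1,y_2$ independently and uniformly from $[-1,1]$. Output independent signs with mean $y_i$ on $S_i$ and mean $0$ elsewhere. Then
$$\langle\hat\sigma,\sigma\rangle=y_1\sum_{v\in S_1}\sigma_v+y_2\sum_{v\in S_2}\sigma_v+o(n).$$
Given $G$ and $\sigma$, the two main terms are independent, and one of them is uniform on an interval of length at least $2\eta n$. So for each $\xi>0$, the overlap exceeds $\xi\eta/2$ with probability at least $1-\xi-o(1)$. This gives weak recovery. ∎

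The efficient algorithm combines the minimum-norm projection of Hopkins and Steurer [HS17] with hyperplane rounding [GW95], analyzed as by Nesterov [Nes98].

*Proof of Theorem 1.3(1).* Solve the convex program
$$\text{minimize }\|X\|_F^2\quad\text{over admissible }X\text{ with }\operatorname{cut}_G(X)\le B .$$
This can be done to any inverse-polynomial accuracy in polynomial time, and we ignore the numerical error. Let $X^*$ be the minimizer. Output the signs of a centered Gaussian vector with covariance $X^*$.

As before, the hypothesis gives $B\le(\beta_{\rm sp}-2C_0\delta)\kappa n$. One of the giants has $\operatorname{cut}_{\mathcal C}(X^*)\le B/2$, so (8) gives $\|X^*\|_F\ge C_0\delta\kappa n/2$. A.a.s. $\sigma\sigma^\top$ is feasible, and then first-order optimality gives $\langle X^*,\sigma\sigma^\top\rangle\ge\|X^*\|_F^2$.

Given $G$, the output satisfies $\mathbb E\,\hat\sigma\hat\sigma^\top=\frac2\pi\arcsin X^*$, with the arcsine taken entrywise. The Taylor coefficients of the arcsine are nonnegative, so the Schur product theorem gives $\arcsin X^*\succeq X^*$. Therefore a.a.s.
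$$\mathbb E\big[\langle\hat\sigma,\sigma\rangle^2\mid G,\sigma\big]\ge\frac2\pi\|X^*\|_F^2\ge\frac{(C_0\delta\kappa)^2}{2\pi}\,n^2 .$$
The overlap is at least its square, so this is weak recovery. ∎

## 7 Summary

Near $k=1$, the random and semirandom thresholds have different causes. In the random model, recovery is possible as long as information propagates along the local branching process. In the semirandom model, it is possible only as long as the true cut is cheaper than bisecting both giants.

Three questions remain in this regime. Can an efficient algorithm reach the constant $\frac83\beta$, rather than our $\frac23(3-2\sqrt2)\approx0.114$? What is the constant for partial recovery, which our results place between $\frac43\beta$ and $\frac83\beta$? Finally, our construction adds large cliques. Does the same threshold hold if the output graph must remain sparse?

## References

[ARV09] S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 2009.

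[Bor20] C. Bordenave. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. *Ann. Sci. Éc. Norm. Supér.*, 2020.

[Cha09] S. Chatterjee. Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.

[DdNS21] J. Ding, T. d'Orsi, R. Nasser, D. Steurer. Robust recovery for stochastic block models. FOCS 2021.

[DKMZ11] A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.

[DLP14] J. Ding, E. Lubetzky, Y. Peres. Anatomy of the giant component: the strictly supercritical regime. *European J. Combin.*, 2014.

[DS81] P. Diaconis, M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 1981.

[EFP11] D. Ellis, E. Friedgut, H. Pilpel. Intersecting families of permutations. *J. Amer. Math. Soc.*, 2011.

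[FK01] U. Feige, J. Kilian. Heuristics for semirandom graph problems. *J. Comput. System Sci.*, 2001.

[Fri08] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 2008.

[GW95] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

[HHM+26] S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer. Optimal robust community detection. arXiv:2611.25157.

[HLL83] P. Holland, K. Laskey, S. Leinhardt. Stochastic blockmodels: first steps. *Social Networks*, 1983.

[HS17] S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. FOCS 2017.

[LM22] A. Liu, A. Moitra. Minimax rates for robust community detection. FOCS 2022.

[LM23] L. Lichev, D. Mitsche. On the minimum bisection of random 3-regular graphs. *Electron. J. Combin.*, 2023.

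[Mas14] L. Massoulié. Community detection thresholds and the weak Ramanujan property. STOC 2014.

[MMV16] K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Learning communities in the presence of errors. COLT 2016.

[MNS15] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[MNS18] E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

[MPW16] A. Moitra, W. Perry, A. Wein. How robust are reconstruction thresholds for community detection? STOC 2016. arXiv:1511.01473.

[MRW24] S. Mohanty, P. Raghavendra, D. Wu. Robust recovery for stochastic block models, simplified and generalized. STOC 2024.

[Nes98] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.

[Ste17] J. Steinhardt. Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv:1704.05120.

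[Wor99] N. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.
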